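\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hs}{\hat{\sigma}}

\begin{document}

\title{Position-Based Optimal Recombination of Tours Related by a Random
$m$-Opt Move Takes Polynomial Expected Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract:} We study the Travelling Salesman Problem with
Vertex Requisitions that arises in optimal recombination: each position
must hold the vertex which one of two parent tours has there. This NP-hard
problem is known to be easy for almost all instances. However, almost all
pairs of tours have hardly any common arcs, so that result does not cover
similar parents. We prove that if the second parent is obtained from the
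first by a uniformly random $m$-opt move, with or without reversal of
segments, then the problem is solved exactly in expected time $O(n+m^c)$.
Here $n$ is the number of vertices, $c$ is an absolute constant, and both
$m\le n$ and the weights are arbitrary. In particular, for every $m\ge 3$
this time suffices for almost all pairs of directed tours that differ in
exactly $m$ arcs. When reversals are allowed, the known enumerative
algorithm takes expected time $\Omega(2^{n/(8m)}/m)$.

\section{INTRODUCTION}

\noindent In the {\sc 2-TSP with Vertex Requisitions} (2-TSPVR), every
position of a travelling salesman tour has a list of at most two admissible
vertices, and a shortest tour respecting the lists is sought. The problem
appears in genetic algorithms as {\em optimal recombination} in the
position-based representation~\cite{EK14}. There the list of a position
consists of the vertices which two parent tours have in it, and the feasible
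tours are the possible offspring of the cycle crossover~\cite{OSH}.

A.I.~Serdyukov~\cite{SAI} proved that 2-TSPVR is strongly NP-hard, and that
$O(n^2)$ time is nevertheless enough for almost all feasible instances.
A.V.~Eremeev and Yu.V.~Kovalenko~\cite{EK17} lowered this bound to $O(n)$.
Both algorithms enumerate all feasible tours. They are fast because a
uniformly random permutation has about $\ln n$ cycles.

This argument concerns unrelated parents: two independent random tours share
about one arc on average. A genetic algorithm also has to recombine tours
that share most of their arcs. The pairs differing in exactly $m$ arcs make
up a fraction at most $n/(m\,(n-m)!)$ of all pairs, so a statement about
almost all instances gives no information on them. If the offspring inherits
arcs rather than positions, as in~\cite{MT}, the common paths can be
contracted. In our problem they cannot, since a common path occupies
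different positions in the two parents. We are not aware of any earlier
average-case bound at a prescribed distance~$m$.

We show that the problem is easy on average for every $m$. If the parents
are related by a uniformly random $m$-opt move, then an optimal offspring is
found in expected time $O(n+m^c)$, whatever the weights are. This is
polynomial for all $m$ and linear for $m\le n^{1/c}$. The same bound holds
for almost all pairs at arc distance $m\ge 3$ and, if $m\le\sqrt{n\ln n}$,
for almost all pairs at undirected edge distance $m$. Enumeration does not
achieve this, because with reversals the expected number of feasible tours
is $\Omega(2^{n/(8m)}/m)$.

Our algorithm adds the classical elimination of variables~\cite{BB} to the
method of~\cite{EK17}, and the main work is its analysis. The permutation
relating the parents is a discrete interval exchange, possibly with flips.
Its cycles form bands of parallel cycles, which correspond to the cylinders
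of a square-tiled surface. From that theory we borrow the description of a
surface by its cylinders~\cite{Zor}. The role of periodic orbits in
exchanges with flips goes back to A.~Nogueira~\cite{Nog}.
V.~Delecroix, E.~Goujard, P.~Zograf and A.~Zorich identified the limiting
distribution of the number of bands of an exchange without flips in terms of
volumes of moduli spaces~\cite{DGZZ20}. They also proved a logarithmic law
for the number of cylinders for quadratic differentials of large genus, and
conjectured one for Abelian differentials~\cite{DGZZ22}. In these results
the size tends to infinity first, with the number of intervals or the genus
fixed. We need a tail estimate that is uniform in $n$ and $m$ and allows
flips, and we prove it directly.

Section~\ref{sec:statement} defines the problem and the random moves, and
Section~\ref{sec:algorithm} gives the algorithm. Bands are introduced in
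Section~\ref{sec:bands}. Section~\ref{sec:time} states the main estimate and
derives the time bounds from it. The estimate is proved in
Section~\ref{sec:count}, with two probabilistic lemmas deferred to the
appendix. Section~\ref{sec:conclusion} lists what remains open.

\section{PROBLEM FORMULATION AND ITS HARDNESS}\label{sec:statement}

\noindent Consider a complete digraph on a set $X$ of $n\ge 3$ vertices with
arc weights $\rho(x,y)\ge 0$. A {\em tour} is a bijection
$f:\mathbb{Z}_n\to X$, and its length is $\sum_i\rho(f(i),f(i+1))$. Given
two {\em parents} $f$ and $g$, we look for a shortest tour whose $i$-th
vertex lies in $X^i=\{f(i),g(i)\}$ for all $i$. The preprocessing
of~\cite{EK17} brings every feasible instance of 2-TSPVR to this form. An
operation on weights takes unit time.

Put $\sigma=g^{-1}\circ f$, so that the vertex in position $i$ of $f$ has
position $\sigma(i)$ in~$g$. A feasible tour that agrees with $f$ in
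position $i$ must also agree with $f$ in position $\sigma(i)$. Hence the
feasible tours are obtained by choosing one parent for each cycle
of~$\sigma$.

The {\em arc distance} between the parents is the number of arcs of $g$ that
are not arcs of $f$. The {\em edge distance} is defined in the same way with
directions ignored.

\begin{definition}\label{def:move}
Let $1\le m\le n$. A {\em random directed $m$-opt move} cuts $f$ at $m$
places, chosen uniformly among the $n$ pairs of consecutive positions. It
arranges the $m$ segments in a uniformly random cyclic order and places the
result on $\mathbb{Z}_n$ with a uniformly random shift, which gives $g$. A
{\em random undirected $m$-opt move} also reverses each segment
independently with probability~$1/2$.
\end{definition}

The number of equally likely outcomes is
\begin{equation}\label{eq:total}
N=\kappa\, n\,(m-1)!\binom{n}{m},
\end{equation}
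where $\kappa=1$ for directed moves and $\kappa=2^m$ for undirected ones.
Reversing a one-vertex segment counts as a separate outcome. For $m=n$ the
tour $g$ is uniformly distributed. Symmetry of the weights is never assumed.

Similarity of the parents does not by itself make the problem easy. In the
binary paint shop problem, every letter of a word of length $L$ occurs
twice, its occurrences must receive different colours out of two, and the
number of colour changes is minimized. Take a red and a blue vertex for each
letter. Let $f$ use the red vertex at the first occurrence and the blue one
at the second, and let $g$ do the opposite. Append the same $n-L\ge 1$
further vertices to both parents. Give weight~1 to the arcs between
different colours and weight~0 to all other arcs. This instance has the same
objective function as the paint shop instance, and its parents are at
distance at most $L+1$.

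By~\cite{BEH}, our problem is therefore NP-hard even at distance at most
$n^{\delta}$, for any fixed $\delta>0$. By~\cite{GKNSS}, under the Unique
Games Conjecture it is NP-hard to approximate within any constant factor.
This direct consequence of known results gives a conditional answer to the
question at the end of~\cite{EK17}.

\section{SOLUTION METHOD}\label{sec:algorithm}

\noindent The {\em contact graph} $H$ has one node for each cycle of
$\sigma$, fixed points included. Two different nodes are adjacent if one
contains a position $i$ and the other contains $i+1$. This graph is
connected. Let $\delta_j\in\{0,1\}$ indicate the parent chosen for node~$j$.
As in~\cite{EK17}, the tour length has the form
$$
\sum_j P_j(\delta_j)+\sum_{\{j,j'\}\in H}P_{jj'}(\delta_j,\delta_{j'}),
$$
and $H$ with all these tables is computed in $O(n)$ time by bucket sorting.

A node $j$ with exactly two neighbours $a,b$ is {\em eliminated} as follows.
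We delete it, create the edge $\{a,b\}$ with a zero table if it is absent,
and add
$$
\min_{\delta\in\{0,1\}}\bigl(P_j(\delta)+P_{ja}(\delta,\delta_a)
+P_{jb}(\delta,\delta_b)\bigr)
$$
to $P_{ab}(\delta_a,\delta_b)$. For a node with one neighbour or none, the
analogous minimum is added to the table of the neighbour or to a constant
term. Elimination preserves the optimal value and connectivity, and it
increases no degree.\\

{\bf \textit{Algorithm 1. Optimal recombination}}\\

{\bf Step 1.} Compute $H$ and its tables.

{\bf Step 2.} While some node has at most two neighbours, eliminate it and
store the minimizers. Treat first the nodes that have at most two neighbours
in $H$, and choose the order without looking at the weights.

{\bf Step 3.} Find the best assignment for the remaining nodes by the Gray
code enumeration of~\cite{EK17}.

{\bf Step 4.} Recover the eliminated variables in reverse order and output
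the tour.\\

The output is always optimal. Let $d$ be the number of nodes of degree at
least~3 in $H$, and let $r=r(\sigma)\le d$ be the number of nodes left after
Step~2. The nodes of degree at most~2 form paths, unless $H$ is itself a
cycle. They are eliminated in $O(n)$ time, with parallel edges merged by
another bucket sort. The rest of Step~2 takes $O(d^3)$ time. Thus the
running time is
\begin{equation}\label{eq:time}
O(n+d^3+r2^r),
\end{equation}
and this bound depends on $\sigma$ only.

\section{BANDS OF CYCLES}\label{sec:bands}

\noindent Fix an outcome of an $m$-opt move. Give each position $i$ two
{\em sides}, $(i,+)$ and $(i,-)$. For a side $u=(i,\pm)$ put
$$
\bar u=(i,\mp),\qquad u^*=(i\pm1,\mp).
$$
These two involutions have no fixed points, and together they act
transitively on the $2n$ sides. Each cut between $i$ and $i+1$ gives two
{\em cut sides}, $(i,+)$ and $(i+1,-)$, which the star exchanges.

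Define a permutation $\hs$ of the sides by $\hs(i,\pm)=(\sigma(i),\mp)$ if
the segment of $i$ is reversed, and $\hs(i,\pm)=(\sigma(i),\pm)$ otherwise.
The outcome is determined by $\hs$ and the cuts. Since segments move
rigidly,
\begin{equation}\label{eq:commute}
\hs(\bar u)=\overline{\hs(u)}\ \mbox{ for all }u,\qquad
\hs(u^*)=\hs(u)^*\ \mbox{ if $u$ is not cut.}
\end{equation}

For a cut side $u$, let $\ell(u)$ be the least $j\ge 1$ such that
$\hs^{-j}(u)$ is cut. By~(\ref{eq:commute}), whenever $\hs^{-1}(v)$ is not
cut, we have $\hs^{-1}(v^*)=\hs^{-1}(v)^*$, and this side is not cut either.
Applying this repeatedly to $u$ and to $u^*$ gives
\begin{equation}\label{eq:strand}
\ell(u)=\ell(u^*),\qquad
\hs^{-j}(u)^*=\hs^{-j}(u^*)\ \mbox{ for }0\le j<\ell(u).
\end{equation}
The common value is called the {\em length} $\ell_e$ of the cut
$e=\{u,u^*\}$.

An orbit of $\hs$ is a {\em boundary} if it contains a cut side, and is
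{\em inner} otherwise. The size of a boundary is the sum of $\ell(u)$ over
its cut sides. By~(\ref{eq:commute}), the bar maps every orbit onto an orbit
of the same size, and the star maps every inner orbit onto an inner orbit of
the same size. The classes of orbits connected by these two operations are
called {\em bands}. The common size $w$ of the orbits of a band is its
{\em width}.

Every band contains a boundary. Otherwise its sides would be closed under
both involutions and so would include the cut sides. Starting from a
boundary $O_1$ and applying bar and star alternately, we list the orbits
$O_1,\dots,O_h$ of the band. There are two cases.
\begin{itemize}
\item The band is {\em two-ended}: $h$ is even and $O_h$ is a second
boundary.
\item The band is {\em one-ended}: $O_1$ is its only boundary, and the next
involution maps $O_h$ to itself. On $O_h$ this involution commutes with
$\hs$ and has no fixed points, so it equals $\hs^{w/2}$.
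\end{itemize}
For a directed move, $\hs$ preserves signs while both involutions change
them. Then all bands are two-ended and have one boundary of each sign.

Let $k$ be the number of bands. Let $\Gamma$ be the multigraph on the bands
in which each cut $\{u,u^*\}$ gives an edge, possibly a loop, between the
bands of $u$ and $u^*$. By~(\ref{eq:strand}), the sides of a component of
$\Gamma$ are closed under both involutions. Hence $\Gamma$ is connected.

The sides of a cycle of $\sigma$ form a set $O\cup\bar O$, where $O$ is an
orbit. Call the cycle an {\em end} if this set contains a boundary. A pair
$\{v,v^*\}$ in inner orbits joins consecutive cycles of one band, or a cycle
to itself. By~(\ref{eq:strand}), any other pair joins the same cycles as
some cut does. So, up to loops and parallel edges, $H$ consists of one path
for each band and of $m$ edges between ends, one for each edge of $\Gamma$.
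In particular,
\begin{equation}\label{eq:trivial}
r\le d\le\min\{2k,2m\}.
\end{equation}
We shall need a bound on $r$ that does not count some of the one-ended bands.

\begin{lemma}\label{lem:core}
Let $\mathcal{T}$ be a set of one-ended bands and $k_0=k-|\mathcal{T}|$.
There is a set $J$ of at most $k$ edges of $\Gamma$, depending only on
$\Gamma$ and $\mathcal{T}$, such that every edge of $J$ is incident with
$\mathcal{T}$, the graph $\Gamma-J$ is connected, and $r\le 6(k_0+|J|)$.
\end{lemma}

{\bf Proof.} Fix a spanning tree of $\Gamma$. Suppose that $\nu$ edges
outside the tree are incident with $\mathcal{T}$, and let $J$ consist of
$\min\{\nu,k\}$ of them. By~(\ref{eq:trivial}) we may assume that $\nu<k$
and $r>0$.

Let $W$ be the set of all nodes of $H$ except the ends of the bands outside
$\mathcal{T}$. Define the {\em excess} as the number of edges incident with
$W$ minus $|W|$. The path of a band outside $\mathcal{T}$ contributes at
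most $1$ to it, and the path of a band in $\mathcal{T}$ contributes $-1$.
The cuts contribute at most $k-1+\nu$. So the excess is at most $2k_0+\nu$.

Elimination does not increase the excess. Indeed, the graph stays connected
and $r>0$, so every eliminated node has degree 1 or 2. If it lies in $W$,
the number of edges incident with $W$ falls by at least one. If it does not,
a new edge is incident with $W$ only when a deleted edge was.

After Step~2 all degrees are at least 3, so the excess is at least half the
number of surviving nodes of $W$. At most $2k_0$ nodes lie outside $W$.
Therefore $r\le 2k_0+2(2k_0+\nu)\le 6(k_0+|J|)$. Q.E.D.

\section{EXPECTED RUNNING TIME}\label{sec:time}

\noindent From now on, $C$ denotes absolute constants, at least 1, which may
differ from one formula to another. Our main estimate is the following.

\begin{theorem}\label{th:moment}
For all $n\ge 3$, $1\le m\le n$ and $\xi\ge 1$, a random directed or
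undirected $m$-opt move satisfies
$$
\E\,\xi^{r/6}\le n^{C}(2m)^{C\xi^2}.
$$
\end{theorem}

The exponent of $n$ does not depend on $\xi$. This lets us remove the factor
$n^C$ and also change the distribution by any polynomial factor.

\begin{theorem}\label{th:main}
For every $A\ge 0$ there is a constant $c$ with the following property. Let
$1\le m\le n$. Suppose that each permutation $\sigma$ is drawn with at most
$n^A$ times its probability under a random $m$-opt move of a given kind,
directed or undirected. Then Algorithm~1 runs in time $O(n+m^c)$ in
expectation, and also with probability at least $1-n^{-1/4}$. The weights
may depend on the parents arbitrarily, and the implied constant depends only
on~$A$.
\end{theorem}

{\bf Proof.} Take $C$ from Theorem~\ref{th:moment} and put $\lambda=4(A+C)$
and $\xi=4^{6\lambda}$. Under the given distribution, Jensen's inequality
yields
$$
\E\,4^r\le\bigl(\E\,4^{\lambda r}\bigr)^{1/\lambda}\le n^{1/4}(2m)^B,
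\qquad B=C\xi^2/\lambda.
$$
By Markov's inequality, $4^r\le n^{1/2}(2m)^B$ with probability at least
$1-n^{-1/4}$. Since $n^{1/2}(2m)^B\le n+(2m)^{2B}$ and $r2^r\le 4^r$, both
claims follow from (\ref{eq:time}) and~(\ref{eq:trivial}). Q.E.D.\\

The case $A=0$ is the random move itself. If $g$ is afterwards shifted
cyclically in any way, for instance so that both parents start at the same
vertex, then $A$ grows by at most~1.

\begin{corollary}\label{cor:distance}
The conclusion of Theorem~\ref{th:main} holds, with an absolute constant
$c$, if the parents are chosen uniformly among
\begin{enumerate}
\item[(a)] all pairs at arc distance $m$, where $3\le m\le n$; or
\item[(b)] all pairs at edge distance $m$, where $2\le m\le\sqrt{n\ln n}$.
\end{enumerate}
\end{corollary}

{\bf Proof.} Use directed moves in (a) and undirected moves in (b). Every
$\sigma$ at distance $m$ comes from at least one of the $N$ outcomes. So it
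suffices to find $N/n^A$ such permutations for some absolute constant $A$.

(a) Number the segments in their order in $f$. Consider the cyclic orders in
which no segment $j$ is followed by $j+1$ modulo $m$. There is one for
$m=3$. Each such order of $m-1$ segments extends in at least $m-3$ ways, by
inserting segment $m$ neither after $m-1$ nor before~1. This gives at least
$(m-3)!$ orders, hence at least $N/m^2$ outcomes. They yield distinct
permutations at arc distance $m$.

(b) For $m\le 4$ use~(\ref{eq:trivial}). For $m\ge 5$, consider the cyclic
orders in which no segments $j$ and $j+1$ modulo $m$ are adjacent. Such an
order exists for $m=5$, and the same insertion gives at least $(m-5)!$ of
them. The resulting outcomes have edge distance $m$. Each of their
permutations determines the cuts and arises $2^s$ times, where $s$ is the
number of one-vertex segments. The number $s$ is independent of the order,
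and $\E\,s=m(m-1)/(n-1)\le\ln n$. We obtain at least
$Nm^{-4}\,\E\,2^{-s}\ge Nm^{-4}2^{-\ln n}\ge N/n^5$ permutations. Q.E.D.\\

The next statement shows that Step~2 is needed. For example, at
$m=\lfloor\sqrt n\rfloor$ the enumeration of all feasible tours takes
expected time $2^{\Omega(\sqrt n)}$.

\begin{proposition}\label{prop:lower}
For a random undirected $m$-opt move, the expected number of feasible tours
is at least $\frac{3}{16m}\,2^{\lfloor n/(8m)\rfloor}$.
\end{proposition}

{\bf Proof.} Put $L=\lfloor n/(8m)\rfloor$. Call a position $i$ a
{\em mirror} if $\sigma(i)=i$, its segment is reversed, and there is no cut
between $i-L$ and $i+L$. Then $\sigma$ exchanges $i-j$ and $i+j$ for
$j=1,\dots,L$, which gives at least $2^L$ feasible tours. The shift is
uniform, so the expected number of mirrors is at least
$\frac12(1-2Lm/n)\ge\frac38$. On a reversed segment $i+\sigma(i)$ is
constant modulo $n$, so the segment contains at most two mirrors. Hence a
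mirror exists with probability at least $3/(16m)$. Q.E.D.

\section{COUNTING THE MOVES BY THEIR BANDS}\label{sec:count}

\noindent This section proves Theorem~\ref{th:moment}. We count the outcomes
by building them from bands. The requirement that the positions form a
single cyclic sequence is replaced by the connectivity of $\Gamma$, and this
turns out to cost only a polynomial factor.\\

{\bf Encoding.} Given an outcome, number its bands by $c=1,\dots,k$. In each
two-ended band declare one boundary to be the first. For a directed move it
is the boundary of sign $+$. For an undirected move it is one with at least
as many cut sides as the other. The only boundary of a one-ended band is its
first. Let $a_c$ and $b_c$ be the numbers of cut sides on the first and the
second boundary, with $b_c=0$ for a one-ended band, and put $d_c=a_c+b_c$.
The list of pairs $(a_c,b_c)$ is the {\em shape}. It satisfies
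$\sum d_c=2m$ and $\sum a_c\ge m$, with equality for a directed move. Put
$$
(\omega_c,\mu_c)=\begin{cases}
(a_cb_c,\ \min\{a_c,b_c\})&\mbox{if band $c$ is two-ended,}\\
(a_c,\ a_c)&\mbox{if it is one-ended.}
\end{cases}
$$

Choose a cut side on every boundary as its root. Together with the numbering
of the bands, there are $k!\prod\omega_c$ such choices. The cut sides are
now labelled by their band, boundary and order from the root. We call these
labels {\em slots}. The {\em code} consists of
\begin{itemize}
\item the shape;
\item the matching $M$ of the slots given by the star, and the lengths
$\ell_e$ of its $m$ pairs;
\item the number $h_c$ of orbits in each band;
\item for each two-ended band, the residue $j$ modulo its width $w_c$ such
that the second root is $\hs^j(v)$, where $v$ is reached from the first root
by $h_c-1$ alternating applications of bar and star.
\end{itemize}

The code determines $\hs$, both involutions and the labelled cut sides up to
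renaming of the sides. Indeed, the lengths give the widths and the places of
the cut sides on each boundary. The numbers $h_c$ and the residues give the
bar everywhere and the star on the inner orbits. The star on the boundaries
is given by $M$ and~(\ref{eq:strand}). By transitivity, a renaming that
respects both involutions is fixed by the image of one side. So each code
comes from at most $2n$ outcomes with numbered bands and chosen roots.

Call a matching {\em admissible} if it is any perfect matching of the slots
(undirected move), or any bijection between the slots of the first and the
second boundaries (directed move). A shape has at most $\kappa\,m!$
admissible matchings, since $(2m-1)!!\le 2^m m!$.\\

{\bf Independent lengths.} Put $p=m/(n+1)$ and $q=1-p$. Then $m$ is a mode
of the binomial distribution with parameters $n,p$, so
\begin{equation}\label{eq:mode}
p^{-m}q^{m-n}\le(n+1)\binom nm .
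\end{equation}
The boundaries contain $2\sum\ell_e$ sides and the bands contain $2n$.
Therefore every code satisfies
$$
p^mq^{n-m}=\prod_e pq^{\ell_e-1}
\prod_{c\ \text{two-ended}}q^{(h_c/2-1)w_c}
\prod_{c\ \text{one-ended}}q^{(h_c-1)w_c/2}.
$$
We regard the lengths as independent variables with
$\Pr\{\ell_e=j\}=pq^{j-1}$, $j\ge 1$, and sum the other factors over all
values of $h_c$ and all residues. Since $q^v\le e^{-pv}\le 1/(1+pv)$, we
have $1/(1-q^v)\le 1+1/(pv)$ for $v>0$. Hence the sum for band $c$ is at
most
$$
\varphi_c=\begin{cases}
(1+pw_c)/p&\mbox{if it is two-ended,}\\
1+2/(pw_c)&\mbox{if it is one-ended.}
\end{cases}
$$

Call a one-ended band {\em thin} if $pw_c\le 1/(2\xi)$. Apply
Lemma~\ref{lem:core} to the set $\mathcal{T}$ of thin bands. It gives
$\xi^{r/6}\le\xi^{k_0+|J|}$, and every $e\in J$ has $\ell_e\le 1/(2\xi p)$.
Let $\mathcal{A}$ be the event that $\Gamma$ is connected and that the two
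boundaries of every two-ended band have equal sums of lengths. Dividing the
count by~(\ref{eq:total}) and using~(\ref{eq:mode}), we obtain
\begin{equation}\label{eq:master}
\E\,\xi^{r/6}\le 2m(n+1)\sum_{k\ge1}\frac1{k!}\sum_{\rm shapes}
\E_{M,\ell}\Bigl[\mathbf{1}_{\mathcal{A}}\;\xi^{k_0+|J|}
\prod_{c=1}^k\frac{\varphi_c}{\omega_c}\Bigr],
\end{equation}
where $M$ is a uniformly random admissible matching.\\

{\bf Two lemmas.} Let $t_c$ be the sum of the lengths over all slots of band
$c$. Let $y_c$ be the sum over its first boundary minus the sum over its
second boundary, if there is one. Put $s_c=\sqrt{1+qd_c}$, and let $j_c$ be
the number of edges of $\Gamma$ joining $c$ to the bands $1,\dots,c-1$. The
following lemmas are proved in the appendix.

\begin{lemma}\label{lem:local}
Fix a shape, an admissible matching, integers $z_1,\dots,z_k$, and a set $J$
of at most $k$ edges such that $\Gamma-J$ is connected. Let $\mathcal{B}$ be
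the event that $y_c=z_c$ for all $c$ and $\ell_e\le 1/(2\xi p)$ for all
$e\in J$. Then
$$
\E_\ell\Bigl[\mathbf{1}_{\mathcal{B}}\prod_c\Bigl(1+\frac{pt_c}{d_c}\Bigr)
\Bigr]\le\frac{C^kp^{k-1}}{\xi^{|J|}}
\prod_c\frac{\exp\bigl(-|pz_c-a_c+b_c|/(8s_c)\bigr)}{\sqrt{1+qj_c}} .
$$
\end{lemma}

\begin{lemma}\label{lem:matching}
For every shape with $a_1\ge\dots\ge a_k$,
$$
\E_M\prod_c(1+qj_c)^{-1/2}\le C^k\sqrt m\,\prod_c(1+q\mu_c)^{-1/2}.
$$
\end{lemma}

{\bf Summation.} A term of~(\ref{eq:master}) is estimated after renumbering
its bands so that the $a_c$ do not increase. Split the term according to the
widths of the one-ended bands. Together with $M$, these widths fix
$\mathcal{T}$ and $J$. Apply Lemma~\ref{lem:local} with $z_c=w_c$ for the
one-ended bands and $z_c=0$ for the two-ended ones. For the latter use
$\varphi_c\le(d_c/p)(1+pt_c/d_c)$. The factor $\xi^{|J|}$ cancels, and the
resulting bound depends on $M$ only through the numbers $j_c$.

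Now apply Lemma~\ref{lem:matching} and let the bands range over their
parameters independently. As $m/p=n+1$, we get
\begin{equation}\label{eq:final}
\E\,\xi^{r/6}\le 2(n+1)^2\sqrt m\,
\sum_{k\ge1}\frac{C^k(\xi U+\xi V+V')^k}{k!}.
\end{equation}
Here the two-ended bands contribute
$$
U=\sum_{a,b=1}^{2m}\frac{a+b}{ab}\cdot
\frac{\exp\bigl(-|a-b|/(8\sqrt{1+q(a+b)})\bigr)}{\sqrt{1+q\min\{a,b\}}}.
$$
The one-ended bands contribute $V$ and $V'$, which are the sums of
$$
\frac{p}{a}\Bigl(1+\frac2{pw}\Bigr)
\frac{\exp\bigl(-|pw-a|/(8\sqrt{1+qa})\bigr)}{\sqrt{1+qa}}
$$
over $1\le a\le 2m$ and over the integers $w\ge 1$ with $pw>1/(2\xi)$ and
with $pw\le 1/(2\xi)$, respectively.

In $U$ it suffices by symmetry to consider $b=a+i$ with $i\ge 0$. Then
$(a+b)/(ab)\le 2/a$. Also $1+q(a+b)\le\max\{4(1+qa),2i\}$, so the
exponential is at most
$\exp(-i/(16\sqrt{1+qa}))+\exp(-\sqrt i/12)$. Its sum over $i$ is at most
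$C\sqrt{1+qa}$. Hence $U\le C\ln(2m)$.

In $V$ we have $1+2/(pw)\le 5\xi$. For $s\ge 1$, comparison with an integral
gives $\sum_w p\exp(-|pw-a|/(8s))\le 18s$. Hence $V\le C\xi\ln(2m)$.

In $V'$ we have $pw\le 1/2$. Thus $w\le n$, the product $p(1+2/(pw))$ is at
most $3/w$, and the exponential is at most $\exp(-\sqrt a/24)$. Hence
$V'\le C\ln n$.

The sum in~(\ref{eq:final}) is therefore at most
$\exp(C\xi^2\ln(2m)+C\ln n)$. This proves Theorem~\ref{th:moment}. Q.E.D.

\section{CONCLUSION}\label{sec:conclusion}

\noindent Position-based optimal recombination is easy on average for
similar parents as well as for unrelated ones. For a uniformly random
$m$-opt move of either kind, and for uniformly random directed tours at any
prescribed arc distance, the expected time is $O(n+m^c)$. The algorithm uses
only that each term of the objective involves two consecutive positions. So
the result also covers Hamiltonian paths and setup times that depend on the
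position.

The exponent $c$ given by our proof is large, and for unrelated parents the
linear bound of~\cite{EK17} is better. We leave open whether linear time
suffices for almost all pairs at every distance, and whether the restriction
on $m$ in Corollary~\ref{cor:distance}(b) can be removed. A long sequence of
random 2-opt mutations gives a different distribution of parents, which our
theorem does not cover.

\begin{thebibliography}{99}

\bibitem{EK14} Eremeev, A., Kovalenko, J.: Optimal recombination in genetic
algorithms for combinatorial optimization problems: Part II. Yugoslav
Journal of Operations Research. 24~(2), 165--186 (2014)

\bibitem{OSH} Oliver, I.M., Smith, D.J., Holland, J.R.C.: A study of
permutation crossover operators on the traveling salesman problem. In: Proc.
of the Second International Conference on Genetic Algorithms, 224--230
(1987)

\bibitem{SAI} Serdyukov, A.I.: On travelling salesman problem with
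prohibitions. Upravlaemye systemi. 17, 80--86 (1978) (In Russian)

\bibitem{EK17} Eremeev, A.V., Kovalenko, Yu.V.: On solving travelling
salesman problem with vertex requisitions. arXiv:1703.03963 (2017)

\bibitem{MT} Merlevede, A., Troein, C.: Perfect edge-transmitting
recombination of permutations. arXiv:2005.01113 (2020)

\bibitem{BB} Bertel\`e, U., Brioschi, F.: Nonserial Dynamic Programming.
Academic Press, New York, NY (1972)

\bibitem{Zor} Zorich, A.: Square tiled surfaces and Teichm\"uller volumes of
the moduli spaces of Abelian differentials. In: Rigidity in Dynamics and
Geometry, 459--471. Springer, Berlin (2002)

\bibitem{Nog} Nogueira, A.: Almost all interval exchange transformations
with flips are nonergodic. Ergodic Theory and Dynamical Systems. 9, 515--525
(1989)

\bibitem{DGZZ20} Delecroix, V., Goujard, E., Zograf, P., Zorich, A.:
Contribution of one-cylinder square-tiled surfaces to Masur--Veech volumes.
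Ast\'erisque. 415, 223--274 (2020). arXiv:1903.10904

\bibitem{DGZZ22} Delecroix, V., Goujard, E., Zograf, P., Zorich, A.: Large
genus asymptotic geometry of random square-tiled surfaces and of random
multicurves. Inventiones Mathematicae. 230, 123--224 (2022).
arXiv:2007.04740

\bibitem{BEH} Bonsma, P., Epping, Th., Hochst\"attler, W.: Complexity
results on restricted instances of a paint shop problem for words. Discrete
Applied Mathematics. 154, 1335--1343 (2006)

\bibitem{GKNSS} Gupta, A., Kale, S., Nagarajan, V., Saket, R., Schieber, B.:
The approximability of the binary paintshop problem. In: Proc. of
APPROX-RANDOM 2013, LNCS 8096, 205--217. Springer, Berlin (2013)

\end{thebibliography}

\section*{APPENDIX}

{\bf Proof of Lemma~\ref{lem:local}.} {\em Change of measure.} For
$|u|\le p/2$, reweighting a length $\ell$ by $e^{u\ell}$ gives a geometric
variable with parameters $q'=qe^u$ and $p'=1-q'$. They satisfy
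\begin{equation}\label{eq:tilt}
p/3\le p'\le 3p/2,\qquad q/2\le q'\le 2q .
\end{equation}
Its variance $q'/p'^2$ is at most $18q/p^2$. This variance is the second
derivative of $\ln\E\,e^{u\ell}$, so
$\ln\E\,e^{u\ell}\le u/p+9qu^2/p^2$.

Note that $\E\,y_c=(a_c-b_c)/p$. Let $\theta_c=\pm p/(8s_c)$ have the sign
of $z_c-\E\,y_c$, and put $\eta_c=p/(8d_c)$. Define numbers $u_e$ by the
identity
$$
\sum_e u_e\ell_e=\sum_c(\theta_cy_c+\eta_ct_c).
$$
Each $u_e$ is a sum of four terms of absolute value at most $p/8$.
Consequently $|u_e|\le p/2$, and
$$
\sum_e\frac{u_e}{p}=\sum_c\theta_c\E\,y_c+\frac k8,\qquad
\frac{9q}{p^2}\sum_eu_e^2\le\frac{36q}{p^2}\sum_cd_c(\theta_c^2+\eta_c^2)
\le 2k .
$$
Let $\Pr'$ refer to independent lengths reweighted by $e^{u_e\ell_e}$. Since
$1+pt_c/d_c\le 8e^{\eta_ct_c}$, the expectation in the lemma is at most
\begin{align*}
&8^k\exp\Bigl(-\sum_c\theta_cz_c\Bigr)\prod_e\E\,e^{u_e\ell_e}\cdot
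{\Pr}'(\mathcal{B})\\
&\qquad\le C^k\exp\Bigl(-\sum_c\frac{|pz_c-a_c+b_c|}{8s_c}\Bigr)
{\Pr}'(\mathcal{B}).
\end{align*}
It remains to show that
\begin{equation}\label{eq:goal}
{\Pr}'(\mathcal{B})\le C^kp^{k-1}\xi^{-|J|}\prod_c(1+qj_c)^{-1/2}.
\end{equation}

{\em One equation.} Under $\Pr'$, a sum of $j\ge 1$ distinct lengths with
coefficients $\pm1$ takes any given value with probability at most
\begin{equation}\label{eq:point}
Cp/\sqrt{1+qj}.
\end{equation}
Indeed, conditioning on all lengths but one gives the bound $3p/2$, which
settles the case $j=1$. By~(\ref{eq:tilt}), for $|t|\le\pi$ the squared
modulus of the characteristic function of one length is
$$
\bigl(1+4q'\sin^2(t/2)/p'^2\bigr)^{-1}\le\bigl(1+qt^2/(12p^2)\bigr)^{-1}.
$$
For $j\ge 2$, Fourier inversion and the inequality
$(1+v)^{j/2}\ge 1+jv/2$ give the bound $Cp/\sqrt{qj}$. The smaller of the
two bounds yields~(\ref{eq:point}).

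{\em A triangular system.} Let $\Gamma_c$ be the subgraph of $\Gamma-J$
induced by the bands $1,\dots,c$. By induction on $c$ we mark some edges and
assign to each component $K$ of $\Gamma_c$ a signed sum
$y_K=\sum_{v\in K}\pm y_v$ in which all marked edges inside $K$ cancel.

At step $c$, consider each component $K$ of $\Gamma_{c-1}$ adjacent to $c$
in $\Gamma-J$. Every edge of $\Gamma-J$ between $c$ and $K$ has coefficient
$\pm1$ in both $y_c$ and $y_K$. Choose a sign $\epsilon_K$ so that at least
half of these edges cancel in $y_c+\epsilon_Ky_K$. Mark the cancelling edges
and denote their set, which is nonempty, by $F(c,K)$. The component of $c$
in $\Gamma_c$ receives the sum $y_c+\sum_K\epsilon_Ky_K$, and the other
components keep their sums. Each pair $(c,K)$ merges two components. As
$\Gamma-J$ is connected, there are exactly $k-1$ such pairs.

Reveal first the lengths of all unmarked edges. They include the loops and
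the edges of $J$. By~(\ref{eq:tilt}), the conditions on $J$ hold with
probability at most $\xi^{-|J|}$. Then reveal the sets $F(c,K)$ one at a
time, in decreasing order of~$c$.

The event $\mathcal{B}$ prescribes the value of $y_K$. The marked edges
inside $K$ do not occur in $y_K$, and every marked edge leaving $K$ goes to
a band with index at least $c$. So, just before $F(c,K)$ is revealed, the
only unknown lengths in $y_K$ are those of $F(c,K)$.
By~(\ref{eq:point}),
$$
{\Pr}'(\mathcal{B})\le\xi^{-|J|}(Cp)^{k-1}
\prod_{(c,K)}\bigl(1+q|F(c,K)|\bigr)^{-1/2}.
$$
Suppose that $i_c$ of the $j_c$ edges from $c$ to earlier bands belong to
$J$. Then
$$
\prod_K\bigl(1+q|F(c,K)|\bigr)\ge 1+\frac{q(j_c-i_c)}2
\ge\frac{1+qj_c}{2(1+i_c)} .
$$
Finally, $\prod_c(1+i_c)\le 2^{|J|}\le 2^k$, and~(\ref{eq:goal}) follows.
Q.E.D.\\

{\bf Proof of Lemma~\ref{lem:matching}.} For $c\ge 2$ put
$A_c=a_1+\dots+a_{c-1}$. The $a_c$ do not increase and their sum is at least
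$m$, so $A_c\ge a_c$ and $A_c\ge(c-1)m/k$.

We reveal a part of $M$. For $c=2,\dots,k$ in turn, perform
$T_c=\lfloor\mu_c/4\rfloor$ trials. A trial selects a slot on the second
boundary of band $c$, or on its only boundary if it is one-ended, and
reveals the partner of that slot. The selected slot must not have appeared,
in either role, in an earlier trial of the same band. This is possible
because a trial involves only two slots. The trial {\em succeeds} if the
partner belongs to an earlier band. The number of successes is at most
$j_c$.

If the partner is already known, it was selected in a trial of an earlier
band, so the trial succeeds. Otherwise the partner is uniform among at most
$2m$ available slots. These include all unrevealed slots on the first
boundaries of the earlier bands, and the number of such slots is at least
$$
A_c-2\sum_{2\le i<c}T_i-T_c\ge A_c/4 .
$$
Thus, given the past, each trial succeeds with probability at least
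$\beta_c=(c-1)/(8k)$.

It follows that, given the trials of the earlier bands, the number of
successes of band $c$ stochastically dominates a binomial variable $S_c$
with parameters $T_c,\beta_c$. We have
$\E\,(1+S_c)^{-1}\le 1/((T_c+1)\beta_c)\le 4/(\mu_c\beta_c)$, and
$1+qS_c\ge q(1+S_c)$. Hence
$$
\E\,\frac1{1+qS_c}\le\min\Bigl\{1,\frac4{q\mu_c\beta_c}\Bigr\}
\le\frac8{\beta_c(1+q\mu_c)} .
$$
Successive conditioning and Jensen's inequality now give
$$
\E_M\prod_{c=2}^k(1+qj_c)^{-1/2}\le
\prod_{c=2}^k\Bigl(\frac8{\beta_c(1+q\mu_c)}\Bigr)^{1/2}.
$$
Here $\prod_{c=2}^k\beta_c=8^{1-k}\,k!/k^k\ge(8e)^{-k}$. For the first band,
$j_1=0$ and $1+q\mu_1\le 3m$, which accounts for the factor $\sqrt m$.
Q.E.D.

\end{document}
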